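\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rk}{\operatorname{R}}
\newcommand{\hh}{\mathsf h}
\newcommand{\kk}{\mathsf k}
\newcommand{\W}{\mathsf W}

\title[Faster Cayley--Dickson multiplication]{Real Cayley--Dickson
multiplication with $O(N\sqrt{\log N})$ operations and almost linear rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 17-08; Secondary 68W30, 68Q17, 15A69}
\keywords{Cayley--Dickson algebras, fast multiplication, tensor rank, trilinear
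aggregation, Walsh--Hadamard transform}

\begin{document}

\begin{abstract}
Lemley showed that multiplication in the Cayley--Dickson algebra $A_n$ of rank
$N:=2^n$ takes $O(N\log N)$ operations over a commutative ring $R$, provided
that $2$ and the doubling parameters are units and that the parameters have
square roots in a fixed module-finite extension retracting linearly onto $R$.
Under the same hypotheses, this paper gives a bilinear algorithm with
$N(\log N)^{1/2+o(1)}$ operations and $O(N)$ auxiliary storage, in which only
$N\,2^{O(\sqrt{\log\log N})}$ operations multiply two input-dependent
quantities. If $R$ also contains $\Q$, and so for every real tower, the
operation count is $O(N\sqrt{\log N})$. Over any field of characteristic
different from $2$, with arbitrary nonzero parameters, the tensor rank is at
most $N\,2^{O(\sqrt{\log\log N})}$, and a lower bound for the Walsh--Hadamard
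transform from a recent preprint of OpenAI implies that
$\Omega(N\sqrt{\log N})$ operations are necessary. All counts refer to exact
division-free straight-line programs with precomputed constants.
\end{abstract}

\maketitle

\section{Introduction}

Repeated Cayley--Dickson doubling leads from the real numbers to the complex
numbers, the quaternions, the octonions, and an infinite sequence of further
algebras \cite{Sch54,Bae02}. The same procedure applies to a commutative ring
$R$ with doubling parameters $\mu_1,\mu_2,\ldots\in R^\times$. Its $n$th step
gives an algebra $A_n$ that is free of rank $N:=2^n$. Two costs are attached to
multiplication in $A_n$. One is the total number of arithmetic operations. The
other is the bilinear complexity, or tensor rank, which counts only the products
of a linear form in one operand with a linear form in the other. The defining
formula bounds both by $O(N^2)$.

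Cariow and Cariowa lowered the number of real products to $N(N-1)/2+2$
\cite{CC15}, and sharper bounds are known in small dimensions, for instance for
the octonions \cite{Jai26}. Lemley then proved that both costs are $O(N\log N)$
under a hypothesis on square roots of the parameters
\cite[Theorem~1.1]{Lem26a}. Over $\R$ and finite fields of odd characteristic,
the resulting rank bound is $(36n-69)2^{n-3}+10$ for $n\ge4$. The later work
\cite{Lem26b} on loop algebras uses bounds of the same order, and these appear
to be the best in the literature. Whether the logarithmic factor can be lowered
is left open in \cite{Lem26a}.

The corresponding question for the Walsh--Hadamard transform of length $N$ has
recently been settled. After a saving in the constant by Alman and Rao
\cite{AR23} and a first saving in the exponent of the logarithm \cite{Ope26a},
OpenAI obtained the bounds $\Omega(N\sqrt{\log N})$ and $N(\log N)^{1/2+o(1)}$
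in characteristic different from $2$ \cite{Ope26b}. Alman reached
$O(N\sqrt{\log N})$ over $\Q$ \cite{Alm26}, and Ye gave circuits of small depth
and circuits with integer coefficients \cite{Ye26}. Faster transforms alone do
not improve Lemley's algorithm, because it forms on the order of $N$
input-dependent products at each of its $n-1$ levels.

The contribution of this paper is a way of sharing those products among levels.
It lowers the factor $\log N$ in the rank to $(\log N)^{o(1)}$, after which the
transforms govern the total cost.

\begin{theorem}\label{thm:main}
Let $R$ be a unital commutative ring with $2\in R^\times$, and let
$\mu_k\in R^\times$ for $k\ge1$. Assume that there is a commutative $R$-algebra
$S$, finitely generated as an $R$-module, in which every $\mu_k$ with $k\ge3$ is
a square, and an $R$-linear map $\pi\colon S\to R$ with $\pi(1)=1$. For $n\ge2$,
multiplication in $A_n$ has a bilinear algorithm over $R$ with all of the
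following properties.
\begin{enumerate}
\item[\textup{(i)}] It uses at most $N(\log N)^{1/2+o(1)}$ arithmetic
operations. If $R$ is a $\Q$-algebra, it uses
\[
O\bigl(N\sqrt{\log N}\bigr)
\]
arithmetic operations.
\item[\textup{(ii)}] It uses at most $N\,2^{O(\sqrt{\log\log N})}$
input-dependent products.
\item[\textup{(iii)}] It can be evaluated with $O(N)$ auxiliary coefficients of
$R$.
\end{enumerate}
\end{theorem}

These are the hypotheses of \cite[Theorem~1.1]{Lem26a}. They hold for all
nonzero parameters over $\R$, over $\mathbb C$, and over finite fields of odd
characteristic. Over a field, the rank bound needs no square roots, and both
costs have lower bounds. Write $\Rk_F(T_{A_n})$ for the rank of the
multiplication tensor.

\begin{theorem}\label{thm:fields}
Let $F$ be a field of characteristic different from $2$, let the parameters
$\mu_k\in F^\times$ be arbitrary, and let $n\ge2$.
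\begin{enumerate}
\item[\textup{(i)}] With an absolute implied constant,
\[
N\le\Rk_F(T_{A_n})\le N\,2^{O(\sqrt{\log\log N})}\,.
\]
\item[\textup{(ii)}] A division-free straight-line program that multiplies in
$A_n$ with $C$ operations yields a linear program over $\overline F$ with
$O(C+N)$ operations for the Walsh--Hadamard transform of length $N/4$. By
\cite[Theorem~1.1]{Ope26b}, it follows that $C=\Omega(N\sqrt{\log N})$.
\end{enumerate}
\end{theorem}

With that cited lower bound, the arithmetic complexity of every real
Cayley--Dickson tower is therefore $\Theta(N\sqrt{\log N})$. None of the upper
bounds depends on it.

The proof starts from Lemley's recursion for the alternating product, whose
algebraic structure is traced in \cite{Lem26a} to Brown and Hopkins. When the
recursion is unrolled, a group of $m$ consecutive levels becomes a weighted
adjacency matrix of the $m$-cube, applied to many vectors at once. The main step
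is Theorem~\ref{thm:reduction}. It divides the number of mutually dependent
levels by any chosen $g$, while multiplying the amount of data by $4$.

Several earlier ideas enter this step. Multiplying sums and then removing the
unwanted terms is Pan's trilinear aggregation \cite{Pan78}. The shifted sums
used here are modeled on the parities of zigzag codes \cite{TWB13}, and the
cross terms are removed by a displacement equation, as in the theory of
structured matrices \cite{KKM79}. Unused address bits serve as a batch index in
\cite{Ope26a,Alm26,Ye26}. The closest result is Alman's lemma on applying a
sparse matrix to a batch of vectors, quoted as Theorem~\ref{thm:batch}. For $m$
levels, its bound on the number of batch bits is at least quadratic in $m$.
Only $n$ bits are available here, and the present recursion needs just
$m\,n^{o(1)}$. Alman's lemma is used only for the base case over $\Q$.

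Section~\ref{sec:form} unrolls the product, and Section~\ref{sec:recursion}
gives the new recursion and the algorithm. Section~\ref{sec:complexity} proves
both theorems. Section~\ref{sec:outlook} lists open questions, and
Section~\ref{sec:disclosures} records the external results used.
Appendix~\ref{sec:base} treats the rational base case.

\section{The trilinear form of Cayley--Dickson multiplication}
\label{sec:form}

All coefficient rings are commutative and unital, with $2$ invertible, and
logarithms are to base $2$. Following the conventions of \cite{Lem26a}, put
$A_0:=R$, with trivial conjugation, and $A_n:=A_{n-1}\oplus A_{n-1}$, with
\[
\overline{(a,b)}:=(\bar a,-b)\,,\qquad
(a,b)(c,d):=(ac+\mu_n\bar d\,b,\;da+b\bar c)\,.
\]
Index the standard coordinates of $(a,b)$ by binary strings of length $n$, with
first digit $0$ for those of $a$ and $1$ for those of $b$. The pairing defined
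by $\langle r,r'\rangle_0:=rr'$ and
\[
\langle(a,b),(c,d)\rangle_n
:=\langle a,c\rangle_{n-1}-\mu_n\langle b,d\rangle_{n-1}
\]
has the form $\sum_jw_jx_jy_j$ with weights $w_j\in R^\times$. Let $V_n$ be the
module of imaginary elements, that is, those whose coordinate at $0\cdots0$
vanishes. For $X,Y\in V_n$, put $X\times Y:=(XY-YX)/2$. This lies in $V_n$, and
it is zero when $n=1$.

\begin{lemma}[{\cite[Propositions~2.4 and~3.1]{Lem26a}}]\label{lem:lemley}
For $\alpha,\beta\in R$ and $X,Y\in V_n$,
\begin{equation}\label{eq:full}
(\alpha+X)(\beta+Y)
=\alpha\beta-\langle X,Y\rangle_n+\alpha Y+\beta X+X\times Y\,.
\end{equation}
If $n\ge2$, $X=(a,\gamma+a')$, and $Y=(b,\delta+b')$, with
$a,a',b,b'\in V_{n-1}$ and $\gamma,\delta\in R$, then
\begin{equation}\label{eq:doubled}
\begin{aligned}
X\times Y=\bigl(&a\times b+\mu_n\,a'\times b'+\mu_n(\delta a'-\gamma b')\,,\\
&\langle a',b\rangle-\langle b',a\rangle+\delta a-\gamma b
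 -a\times b'-a'\times b\bigr)\,.
\end{aligned}
\end{equation}
\end{lemma}

Apart from $X\times Y$, formula \eqref{eq:full} costs $O(N)$ operations. The
coordinates of $X\times Y$ are, up to the units $w_j$, the coefficients of $Z$
in the trilinear form
\[
\phi_n(X,Y,Z):=\langle X\times Y,Z\rangle_n\qquad(X,Y,Z\in V_n)\,.
\]
To describe this form, fix $n$, and for $0\le p<n$ put
\[
E_p:=R[t_1,\ldots,t_p]/(t_i^2-\mu_{n+1-i}:1\le i\le p)\,.
\]
Thus $R=E_0\subseteq E_1\subseteq\cdots\subseteq E_{n-1}$. Let $\tau$ extract
the coefficient of $1$ in the basis of squarefree monomials. Let $\sigma_i$ be
the automorphism that negates $t_l$ for $l\ge i$ and fixes $t_l$ for $l<i$.
Sorting the coordinates of $X\in V_n$ by the position of the last digit $1$ in
their index gives its \emph{components}
\[
X^{(p)}:=\sum_{u\in\{0,1\}^p}X_{u_1\cdots u_p10\cdots0}\,
t_1^{u_1}\cdots t_p^{u_p}\in E_p\qquad(0\le p<n)\,.
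\]

\begin{proposition}[Unrolled product]\label{prop:unrolled}
For $1\le p<n$, define
\[
\Phi_p(X,Y,Z):=\sum_{i=1}^p
\tau\bigl(t_i\,X^{(i-1)}\,Y^{(p)}\,\sigma_iZ^{(p)}\bigr)\,.
\]
Then
\begin{equation}\label{eq:unrolled}
\phi_n(X,Y,Z)=\sum_{p=1}^{n-1}\mu_{n-p}
\bigl(\Phi_p(X,Y,Z)+\Phi_p(Y,Z,X)+\Phi_p(Z,X,Y)\bigr)\,.
\end{equation}
\end{proposition}

\begin{proof}
The identity is proved together with
\begin{equation}\label{eq:pairing}
\langle Y,Z\rangle_n
=-\sum_{p=0}^{n-1}\mu_{n-p}\,\tau\bigl(Y^{(p)}\sigma_1Z^{(p)}\bigr)
\end{equation}
by induction on $n$, for all coefficient rings at once. Both are immediate for
$n=1$. For $n\ge2$, write $X$ and $Y$ as in Lemma~\ref{lem:lemley}, and write
$Z=(c,\zeta+c')$. Put $X^\pm:=a\pm t_1a'\in V_{n-1}\otimes E_1$, and define
$Y^\pm$ and $Z^\pm$ likewise. Over the ring $E_1$, with variables
$t_2,t_3,\ldots$, the components of $X^+$ are $X^{(1)},\ldots,X^{(n-1)}$. Those
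of $X^-$ are obtained by negating $t_1$. The induction hypothesis therefore
gives, for $\xi\in E_1$,
\begin{equation}\label{eq:twisted-pairing}
\tau\bigl(\xi\langle Y^+,Z^-\rangle_{n-1}\bigr)
=-\sum_{p=1}^{n-1}\mu_{n-p}\,\tau\bigl(\xi\,Y^{(p)}\sigma_1Z^{(p)}\bigr)\,.
\end{equation}
For $\xi=1$, the left side is
$\langle b,c\rangle-\mu_n\langle b',c'\rangle
=\langle Y,Z\rangle_n+\mu_n\delta\zeta$, which proves \eqref{eq:pairing}. For
$\xi=-t_1$, it is
\[
\psi(Y,Z):=\mu_n\bigl(\langle b,c'\rangle-\langle b',c\rangle\bigr)\,.
\]
Pairing \eqref{eq:doubled} with $Z$ gives
\[
\begin{aligned}
\phi_n(X,Y,Z)={}&\phi_{n-1}(a,b,c)\\
&+\mu_n\bigl(\phi_{n-1}(a',b',c)+\phi_{n-1}(a,b',c')
 +\phi_{n-1}(a',b,c')\bigr)\\
&+\gamma\,\psi(Y,Z)+\delta\,\psi(Z,X)+\zeta\,\psi(X,Y)\,.
\end{aligned}
\]
The first two lines equal $\tau\bigl(\phi_{n-1}(X^+,Y^+,Z^+)\bigr)$. By
induction, they supply the terms of \eqref{eq:unrolled} with $i\ge2$. By
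\eqref{eq:twisted-pairing}, the last line supplies those with $i=1$.
\end{proof}

\section{A four-call recursion}
\label{sec:recursion}

\subsection{Cube forms}

A trilinear form $T$ is a \emph{restriction} of $T'$ if it is obtained from $T'$
by a linear substitution in each of the three arguments. A direct sum of forms
is their sum on disjoint sets of variables. In particular, any sum of forms is a
restriction of their direct sum.

A \emph{multiquadratic algebra} on $m$ generators over a ring $\Lambda$ is an
algebra
\[
E=\Lambda[\theta_1,\ldots,\theta_m]/(\theta_i^2-\kappa_i:1\le i\le m)\,,
\qquad\kappa_i\in\Lambda^\times\,.
\]
Again let $\tau$ extract the coefficient of $1$. Let $\sigma_i$ negate
$\theta_i$ and fix the other generators, and put $J_iz:=\theta_i\,\sigma_iz$.
For a trilinear form $T$ over $\Lambda$, write $E\otimes T$ for the scalar
extension of $T$ to $E$ followed by $\tau$. This is again a trilinear form over
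$\Lambda$.

Call $E$ \emph{split} if every $\kappa_i$ is $1$. An element $z$ of a split
algebra will always be stored through its values $z(u)$ at the points
$\theta_i=(-1)^{u_i}$, where $u\in\{0,1\}^m$. These values are obtained from the
monomial coefficients by the Walsh--Hadamard matrix
$H_m:=\bigl((-1)^{u\cdot v}\bigr)_{u,v}$. In these coordinates, multiplication
is pointwise, $\tau$ is the mean value, and
\begin{equation}\label{eq:J}
(J_iz)(u)=(-1)^{u_i}z(u\oplus e_i)\,,
\end{equation}
where $u\oplus e_i$ is $u$ with its $i$th digit changed.

\begin{definition}\label{def:cube}
Let $E$ be multiquadratic on $m$ generators, let $h$ divide $m$, and let
$L\ge1$. Divide the generators into consecutive \emph{runs} of length $h$. Let
$x=(x_1,\ldots,x_m)$, where $x_i$ ranges over the subalgebra generated by the
generators that precede $\theta_i$ in its run, and put
\[
M(x):=\sum_{i=1}^mx_iJ_i\,.
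\]
The \emph{cube form} on $E$ of \emph{type} $(m,h,L)$ is
\[
\Gamma(x,y,z):=\tau\bigl(y\cdot M(x)z\bigr)
=\sum_{k=1}^L\tau\bigl(y_k\,M(x)z_k\bigr)\qquad(y,z\in E^L)\,.
\]
Its \emph{height} is $h$ and its \emph{volume} is $2^mL$. It is \emph{split} if
$E$ is split.
\end{definition}

The first argument has $(m/h)(2^h-1)\le2^m$ coordinates. Hence no argument has
more coordinates than the volume.

\begin{lemma}[Change of generators]\label{lem:gray}
The form $\Phi_p(X,Y,Z)$ is a cube form of type $(p,p,1)$, evaluated at
$x_i=t_{i-1}X^{(i-1)}$, $y=Y^{(p)}$, and $z=Z^{(p)}$, where $t_0:=1$.
\end{lemma}

\begin{proof}
Put $\theta_i:=t_it_{i-1}^{-1}$, so that $t_i=\theta_1\cdots\theta_i$ and
$\theta_i^2\in R^\times$. The squarefree monomials in the $\theta_i$ are those
in the $t_i$, up to order and multiplication by units. Thus $E_p$ is
multiquadratic on the $\theta_i$, with the same $\tau$. Negating
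$t_i,\ldots,t_p$ negates $\theta_i$ and no other $\theta_l$, so the two meanings
of $\sigma_i$ agree. Finally, $t_iX^{(i-1)}=x_i\theta_i$ with $x_i\in E_{i-1}$.
\end{proof}

\begin{lemma}[Additional generators]\label{lem:extra}
Let $\Gamma$ be the cube form of type $(m,h,L)$ on $E$, and let $E'$ be
multiquadratic on $k$ further generators. For $y,z\in(E'\otimes E)^L$, consider
$\tau\bigl(y\cdot\sum_{i=1}^mx_iJ_iz\bigr)$.
\begin{enumerate}
\item[\textup{(a)}] If $x$ is as in Definition~\ref{def:cube}, this is the cube
form of type $(m,h,2^kL)$ on $E$, up to multiplying the coordinates of $y$ by
units.
\item[\textup{(b)}] If each $x_i$ may also involve the generators of $E'$, this
is $E'\otimes\Gamma$. When $E'$ is split, it is $2^{-k}$ times the direct sum of
$2^k$ copies of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand $y$ and $z$ in a basis of $E'$ in which the pairing $\tau(ab)$
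is diagonal with unit entries. The monomials form such a basis. In the split
case, use the indicator functions of the points. Part (b) holds because each
$J_i$ is $E'$-linear.
\end{proof}

At height one, the $x_i$ are scalars. Let $K_m$ be the adjacency matrix of the
$m$-cube, so that $(K_mz)(u)=\sum_iz(u\oplus e_i)$.

\begin{lemma}[Base case]\label{lem:base}
Let $\Gamma$ be a cube form of type $(m,1,1)$. Then $\Gamma$ is a restriction of
the form $\tau(abc)$ on a multiquadratic algebra with $m$ generators. If
$\Gamma$ is split and $f(u):=\sum_iu_ix_i$, then
\begin{equation}\label{eq:base}
\Gamma(x,y,z)=2^{-m}\sum_uf(u)
\bigl((K_my)(u)\,z(u)-y(u)\,(K_mz)(u)\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
If a monomial $w$ does not contain $\theta_i$, then $J_iw=\theta_iw$ and
$J_i(\theta_iw)=-\kappa_iw$. In the monomial basis, $J_i$ is therefore
multiplication by the $i$th generator of the algebra with parameters
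$-\kappa_1,\ldots,-\kappa_m$. The pairings $\tau(ab)$ of the two algebras differ
only in the signs of their diagonal entries, and these signs can be absorbed in
$y$. This proves the first assertion.

In the split case, $f(u\oplus e_i)-f(u)=(-1)^{u_i}x_i$. By \eqref{eq:J}, this
means that $M(x)=K_mf-fK_m$, with $f$ acting diagonally. Since $K_m$ is
symmetric, \eqref{eq:base} follows.
\end{proof}

\subsection{The four-call formula}

In this subsection, $g\ge2$, and $\Lambda$ contains elements
$\lambda_1,\ldots,\lambda_g$ whose pairwise differences are units. The indices
$j,l$ range over $1,\ldots,g$, and $r$ ranges over $0,\ldots,g-1$. The next
identity replaces $g^2$ terms by four families of $g$ terms.

\begin{lemma}[Aggregation identity]\label{lem:aggregation}
Let $\mathcal U$ be a $\Lambda$-module with a bilinear form $(\cdot\mid\cdot)$,
and let $U_1,\ldots,U_g$ be automorphisms preserving that form. Let
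$D_1,\ldots,D_g$ be endomorphisms such that $U_j$ commutes with $D_l$ whenever
$l\ne j$. Put
\[
D:=\sum_lD_l\,,\qquad G_j:=\sum_l(\lambda_l-\lambda_j)D_l\,.
\]
For $y_1,\ldots,y_g\in\mathcal U$, put
\begin{equation}\label{eq:encodings}
y^*_r:=\sum_lU_l^ry_l\,,\qquad
\tilde y_j:=\sum_{l\ne j}\sum_r\frac{U_j^{-r}U_l^ry_l}{\lambda_l-\lambda_j}\,,
\end{equation}
and define $z^*_r$ and $\tilde z_j$ from $z_1,\ldots,z_g$ in the same way. Then
\begin{equation}\label{eq:aggregation}
\begin{aligned}
\sum_{j,r}\bigl(y_j\mid U_j^{-r}D_jU_j^rz_j\bigr)
={}&\sum_r(y^*_r\mid Dz^*_r)-\sum_j\bigl(y_j\mid g(D-D_j)z_j\bigr)\\
&-\sum_j(y_j\mid G_j\tilde z_j)-\sum_j(\tilde y_j\mid G_jz_j)\,.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Neither $D-D_j$ nor $G_j$ involves $D_j$, so both commute with $U_j$. Expand
\[
\sum_r(y^*_r\mid Dz^*_r)=\sum_{l,j,r}\bigl(U_l^ry_l\mid DU_j^rz_j\bigr)\,.
\]
A term with $l=j$ equals
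\[
\bigl(y_j\mid U_j^{-r}D_jU_j^rz_j\bigr)+\bigl(y_j\mid(D-D_j)z_j\bigr)\,.
\]
For $l\ne j$, the relation $G_l-G_j=(\lambda_j-\lambda_l)D$ gives
\[
\bigl(U_l^ry_l\mid DU_j^rz_j\bigr)
=\frac{\bigl(y_l\mid G_lU_l^{-r}U_j^rz_j\bigr)}{\lambda_j-\lambda_l}
+\frac{\bigl(U_j^{-r}U_l^ry_l\mid G_jz_j\bigr)}{\lambda_l-\lambda_j}\,.
\]
These terms add up to
$\sum_l(y_l\mid G_l\tilde z_l)+\sum_j(\tilde y_j\mid G_jz_j)$, which proves
\eqref{eq:aggregation}.
\end{proof}

\begin{theorem}[Height reduction]\label{thm:reduction}
Suppose that $g$ divides $h$ and $h$ divides $m$, and put
$L':=g^{g+1}2^{(g-1)m}L$. Every cube form $\Gamma$ of type $(m,h,L')$ is a
restriction of a direct sum of $4g^{g+1}$ forms $E'\otimes\Gamma'$, where each
$E'$ is multiquadratic on $(g-1)m$ generators and each $\Gamma'$ is a cube form
of type $(m,h/g,L)$.

If $\Gamma$ is split and has volume $v$, then it is a restriction of a direct
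sum of split cube forms of type $(m,h/g,L)$ with total volume $4v$. The three
substitutions take $O(g^2v)$ operations.
\end{theorem}

\begin{proof}
Let $E$ be the algebra of $\Gamma$. Cut each run into $g$ consecutive
\emph{pieces} of length $h/g$, labeled by the elements of $\Z/g\Z$. Let $I_c$ be
the set of indices in pieces with label $c$, and put
\[
M_c:=\sum_{i\in I_c}x_iJ_i\,.
\]
Then $|I_c|=m/g$ and $M(x)=\sum_cM_c$. A superscript $(j)$ will mean that an
operator on $E$ acts on the $j$th factor of $E^{\otimes g}$.

Let $\mathcal U$ be the module of functions from $(\Z/g\Z)^g$ to
$(E^{\otimes g})^L$. Define
\[
\begin{gathered}
(y\mid z):=\sum_a\tau\bigl(y(a)\cdot z(a)\bigr)\,,\\
(U_jz)(a):=z(a+e_j)\,,\qquad(D_jz)(a):=M_{a_j}^{(j)}z(a)\,.
\end{gathered}
\]
The shift $U_j$ preserves the form. It does not change $a_l$ for $l\ne j$, so it
commutes with those $D_l$, and Lemma~\ref{lem:aggregation} applies.

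\emph{The left side of \eqref{eq:aggregation}.} Since
$(U_j^{-r}D_jU_j^rz)(a)=M_{a_j-r}^{(j)}z(a)$, the left side is
\[
\sum_j\sum_a\tau\bigl(y_j(a)\cdot M(x)^{(j)}z_j(a)\bigr)\,.
\]
By Lemma~\ref{lem:extra}(a), each of these $g^{g+1}$ terms is the cube form of
type $(m,h,2^{(g-1)m}L)$ on $E$, after rescaling $y$. The terms have the same
first argument and disjoint second and third arguments. Their sum is thus
$\Gamma$.

\emph{The right side.} The vectors in \eqref{eq:encodings} do not depend on $x$.
Each of the $4g$ operators on the right is a fixed linear combination of the
$D_l$. Separating the values of $a$ writes the right side as a sum of $4g^{g+1}$
expressions
\begin{equation}\label{eq:piece}
\tau\Bigl(y'\cdot\sum_lc_lM_{a_l}^{(l)}z'\Bigr)\,.
\end{equation}
Here $a$ and the $c_l\in\Lambda$ are fixed, and $y',z'\in(E^{\otimes g})^L$
depend linearly on the second and third arguments of $\Gamma$, respectively.

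Among the $gm$ generators of $E^{\otimes g}$, call the copy of $\theta_i$ in the
$l$th factor \emph{active} if $i\in I_{a_l}$. There are $m$ active generators,
and they are grouped into pieces of length $h/g$. Only their operators $J$ occur
in \eqref{eq:piece}. The coefficient of $J_i^{(l)}$ is the copy of $c_lx_i$ in
the $l$th factor. Each run in that factor has exactly one active piece. Hence
the only active generators on which this coefficient can depend are the earlier
ones in the piece of $i$. Take the active pieces as the new runs, and let the
inactive generators generate $E'$. By Lemma~\ref{lem:extra}(b),
\eqref{eq:piece} is a restriction of $E'\otimes\Gamma'$, with $\Gamma'$ of type
$(m,h/g,L)$.

\emph{The split case.} All the algebras are now split, so each
$E'\otimes\Gamma'$ consists of $2^{(g-1)m}$ copies of $\Gamma'$. The total
volume is
\[
4g^{g+1}\,2^{(g-1)m}\,2^mL=4v\,.
\]
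Each $y_j$ has $v/g$ coordinates, and the $U_j$ are permutations. The vectors in
\eqref{eq:encodings} therefore cost $O(g^2v)$ operations, as do their analogues
for $z$. Every coordinate of a new first argument is a fixed multiple of one
value of some $x_i$. These coordinates and all rescalings cost $O(v)$.
\end{proof}

\subsection{The algorithm}

For $n\ge2$, fix
\begin{equation}\label{eq:parameters}
s:=\bigl\lceil\sqrt{\log n}\,\bigr\rceil\,,\qquad g:=2^s\,,\qquad
L_d:=\bigl(g^{g+1}2^{(g-1)g^d}\bigr)^d\quad(d\ge0)\,.
\end{equation}
A cube form of type $(g^d,g^d,L_d)$ will be called a \emph{local form of depth
$d$}, and its volume is denoted by $v_d$. The number $L_d$ is chosen so that $d$
applications of Theorem~\ref{thm:reduction} lead to type $(g^d,1,1)$. The forms
$\Phi_p$ have $L=1$. However, the coefficients belonging to an interval of
generators do not involve later generators, and these supply the required
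multiplicity.

\begin{proposition}[Division into local forms]\label{prop:partition}
Let $1\le p<n$. A cube form of type $(p,p,1)$ is a sum of parts, each with a
depth $d\in\{0,\ldots,s\}$, and at most $5sg^2$ parts have any given depth. A
part of depth $d$ is a restriction of a direct sum of $2^{p-b}/v_d$ copies of
$E'\otimes\Gamma$, where $E'$ is multiquadratic on some number $b$ of generators
and $\Gamma$ is a local form of depth $d$. For every depth that occurs,
$v_d\le\sqrt N$.

In the split case, a part of depth $d$ is a sum of $2^p/v_d$ split local forms.
Each coordinate of their arguments is a fixed multiple of a coordinate of the
corresponding original argument.
\end{proposition}

\begin{proof}
Cover $\{1,\ldots,p\}$ by intervals from right to left. When the last $q<p$
indices have been covered, give the next interval length $g^d$, where $d\ge0$ is
largest subject to
\[
g^d\le p-q\qquad\text{and}\qquad
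\bigl(d=0\ \text{ or }\ 4sg^{d+1}\le q\bigr)\,.
\]
Since $n\le g^s$, this gives $d\le s$. Whenever $d$ is chosen, either
$p-q<g^{d+1}$ or $q<4sg^{d+2}$. The values of $q$ at which $d$ is chosen are at
least $g^d$ apart, so their number is at most $g+4sg^2\le5sg^2$.

Consider an interval of length $m=g^d$, with $b$ indices before it and $q$ after
it. If $d\ge1$, then $(g+1)\log g\le g^2\le gm$, and so
\[
\log v_d=m+d(g+1)\log g+d(g-1)m\le2dgm\le q/2\,.
\]
If $d=0$, then $L_0=1$ and $v_0=2$. In both cases $v_d\le\sqrt N$, and the power
of two $L_d$ divides $2^q$.

The part belonging to the interval keeps only the terms $x_iJ_i$ with $i$ in the
interval. Apply Lemma~\ref{lem:extra}(a) to the last $q$ generators and
Lemma~\ref{lem:extra}(b) to the first $b$. The part becomes $E'\otimes\Gamma_0$,
with $\Gamma_0$ of type $(m,m,2^q)$. Grouping the $2^q$ vectors into batches of
$L_d$ writes $\Gamma_0$ as a sum of $2^q/L_d=2^{p-b}/v_d$ local forms with a
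common first argument. The split statement follows from the last assertion of
Lemma~\ref{lem:extra}.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:main}, and put
$S':=S[\rho]/(\rho^2-\mu_2)$. This algebra is finitely generated as an
$R$-module, and $a+b\rho\mapsto\pi(a)$ extends $\pi$. In $S'$, each $\theta_i^2$
from Lemma~\ref{lem:gray} is the square of a unit $r_i$. Replacing $\theta_i$ by
$\theta_i/r_i$ and $x_i$ by $r_ix_i$ makes every $\Phi_p$ split over $S'$.

Let $\W X$ be the list of the values of all the elements $X^{(p)}$ and
$r_pt_{p-1}X^{(p-1)}$ for $1\le p<n$. It has fewer than $2N$ entries. Each of
its blocks is obtained from a block of coordinates of $X$ by a permutation, a
diagonal scaling, and a Walsh--Hadamard transform.
Propositions~\ref{prop:unrolled} and~\ref{prop:partition} give
\begin{equation}\label{eq:Psi}
\phi_n(X,Y,Z)=\Psi(\W X,\W Y,\W Z)\,,
\end{equation}
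where $\Psi$ is a sum of split local forms. Each is evaluated at fixed multiples
of entries of the three lists, taken in one of the three cyclic orders. Since
$\sum_{p<n}2^p<N$, the local forms of any one depth have total volume at most
\begin{equation}\label{eq:total-volume}
15sg^2N\,.
\end{equation}

\begin{algorithm}[Multiplication]\label{alg:main}
Given $\alpha+X$ and $\beta+Y$ in $A_n$, proceed over $S'$ as follows.
\begin{enumerate}
\item Compute $\W X$ and $\W Y$. Set a list $\mathcal G$ of the same length to
zero.
\item For each local form in $\Psi$, substitute the two known arguments and
compute the coefficients of the remaining one. Add them, with their fixed
multipliers, to the corresponding entries of $\mathcal G$.
\item Compute $\W^{\mathsf T}\mathcal G$ and multiply its $j$th coordinate by
$w_j^{-1}$.
\item Use the result as $X\times Y$ in \eqref{eq:full}.
\end{enumerate}
\end{algorithm}

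\begin{proposition}[Correctness]\label{prop:correct}
Algorithm~\ref{alg:main} returns $(\alpha+X)(\beta+Y)$.
\end{proposition}

\begin{proof}
After step (2), $\mathcal G$ is the coefficient vector of
$\Psi(\W X,\W Y,\cdot)$. By \eqref{eq:Psi}, every $Z$ satisfies
$(\W^{\mathsf T}\mathcal G)\cdot Z=\sum_jw_j(X\times Y)_jZ_j$. Step (3)
therefore returns $X\times Y$.
\end{proof}

\section{Arithmetic complexity and tensor rank}
\label{sec:complexity}

\subsection{Arithmetic complexity}

Programs are division-free straight-line programs that compute their outputs as
polynomials in the inputs. Every addition, subtraction, and multiplication has
unit cost, including multiplication by a constant. The constants and the wiring
are part of the program, and copying and indexing are not counted. A program is
\emph{linear} if all its multiplications are by constants. A \emph{bilinear
algorithm} applies a linear program to each operand, multiplies pairs of the
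resulting forms, and applies a linear program to these input-dependent products.
Two standard facts will be used.

\emph{Transposition.} Suppose that
$T=\sum_{e=1}^r\alpha_e(x)\beta_e(y)\gamma_e(z)$, and that the three lists of
linear forms have linear programs with $c$ operations in total. Call this a
decomposition of \emph{length} $r$ and \emph{cost} $c+r$. Given any two
arguments, the coefficients of the third are then computed by a bilinear
algorithm with $r$ products and $O(c+r)$ operations. It suffices to transpose
the program for the third argument \cite[Chapter~13]{BCS97}.

\emph{Descent.} Let $\Lambda$ be an $R$-algebra spanned by $k$ elements, one of
them $1$, with an $R$-linear map $\Lambda\to R$ sending $1$ to $1$. A bilinear
algorithm over $\Lambda$ for a map defined over $R$ gives a bilinear algorithm
over $R$. As in \cite[Section~3.1]{Lem26a}, represent elements by lists of $k$
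coefficients, compute with a fixed multiplication table, and apply the linear
map to the outputs. The number of products grows by a factor of at most $k^2$,
and the number of operations by a factor $O(k^3)$. For fixed $k$, storage grows
by a constant factor.

Let $\hh_R(n)$ be the least number $c\ge1$ such that, for every $m\le n$, the
matrix $H_m$ has a linear program over $R$ with at most $c\,2^m$ operations.
Define $\kk_R(n)$ in the same way for $K_m$. Both are at most $n$. Writing $|u|$
for the Hamming weight,
\[
K_m=2^{-m}H_m\operatorname{diag}(m-2|u|)H_m\,,
\]
and hence
\begin{equation}\label{eq:k-by-h}
\kk_R(n)\le2\hh_R(n)+1\,.
\end{equation}

\begin{proposition}[Cost of a local form]\label{prop:local}
Consider the split local form of depth $d$ over $R$, with $g^d\le n$. Given any
two arguments, the coefficients of the third can be computed by a bilinear
algorithm over $R$ with at most $2g^24^dv_d$ products and
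$O\bigl(g^54^d\kk_R(n)v_d\bigr)$ operations.
\end{proposition}

\begin{proof}
Put $\Lambda:=R[\omega]/(\omega^g+1)$ and $\lambda_j:=\omega^j$. Since $g$ is a
power of two, for $0<k<g$ some power of $\omega^k$ equals $-1$. Thus
$1-\omega^k$ divides $2$, and the differences of the $\lambda_j$ are units.

Let $m:=g^d$. Formula \eqref{eq:base} decomposes the split form of type
$(m,1,1)$ with length $2\cdot2^m$. All values of $f$ can be formed with $2^m$
additions, so the cost is $O(\kk_R(n)2^m)$. Now apply
Theorem~\ref{thm:reduction} repeatedly, and let $\ell_e$ and $c_e$ be the length
and cost per unit volume obtained at height $g^e$. Then
\[
\begin{aligned}
\ell_0&=2\,,&\ell_{e+1}&\le4\ell_e\,,\\
c_0&=O(\kk_R(n))\,,\qquad&c_{e+1}&\le4c_e+O(g^2)\,.
\end{aligned}
\]
Hence $\ell_d\le2\cdot4^d$ and $c_d=O\bigl(4^dg^2\kk_R(n)\bigr)$. Apply
transposition, and then descent from $\Lambda$, which is free of rank $g$ over
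$R$.
\end{proof}

\begin{theorem}[Arithmetic counts]\label{thm:counts}
Under the hypotheses of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} gives a
bilinear algorithm over $R$ with $O(s\,2^{6s}N)$ input-dependent products and
\begin{equation}\label{eq:counts}
O\bigl(N\hh_R(n)+s\,2^{9s}N\kk_R(n)\bigr)
\end{equation}
operations. The constants depend only on the number of module generators of $S$.
\end{theorem}

\begin{proof}
Programs over $R$ can be run over $S'$. The matrices $H_m$ are symmetric, and
the blocks of $\W$ have total length less than $2N$. Steps (1) and (3) are
therefore linear programs with $O(N\hh_R(n))$ operations. Step (4) uses $O(N)$
operations, and its products are of coordinates of the two operands.

In step (2), use Proposition~\ref{prop:local}. Scaling the arguments of a local
form and accumulating its output cost $O(v_d)$ further operations. By
\eqref{eq:total-volume}, the number of products is at most
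\[
\sum_{d=0}^s15sg^2N\cdot2g^24^d=O(s\,2^{6s}N)\,.
\]
In the same way, the number of operations is
$O\bigl(sg^74^sN\kk_R(n)\bigr)$, which is the second term of \eqref{eq:counts}.
In every product, one factor is linear in $X$ and the other is linear in $Y$,
and all later operations on the products are linear. The algorithm is thus
bilinear over $S'$. Descent to $R$ changes the counts by constant factors.
\end{proof}

It remains to bound $\hh_R$ and $\kk_R$. The first bound is known.

\begin{theorem}[Known transform bounds]\label{thm:wht}
The matrix $H_m$ has a linear program with rational constants and
$O(2^m\sqrt m)$ operations \cite{Alm26}, \cite[Theorem~14.1]{Ye26}. For each
$\varepsilon>0$, it has one with integer constants and
$O_\varepsilon(2^mm^{1/2+\varepsilon})$ operations \cite[Theorem~A.1]{Ye26}.
\end{theorem}

Together with \eqref{eq:k-by-h}, this is enough for general $R$. For
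$\Q$-algebras, Proposition~\ref{prop:adjacency} gives the stronger bound
$\kk_R(n)=O_\varepsilon(n^\varepsilon)$.

\subsection{Bilinear complexity}

Over a field, interpolation can take the place of the square roots.

\begin{proposition}[Arbitrary parameters]\label{prop:rank}
Let $F$ be a field of characteristic different from $2$, and let
$\mu_k\in F^\times$ for all $k$. For $n\ge2$,
$\Rk_F(T_{A_n})=O(s\,2^{6s}N)$, with an absolute constant.
\end{proposition}

\begin{proof}
If $F$ is finite, every element of $F$ is a square in its quadratic extension,
and Theorem~\ref{thm:counts} applies. Suppose that $F$ is infinite, and choose
any distinct $\lambda_1,\ldots,\lambda_g\in F$.

Let $E$ be multiquadratic over $F$. A general $F$-linear combination of its
generators takes distinct values at the $\dim E$ points of $E$ over
$\overline F$, so it generates $E$. Multiplication in $E$ thus reduces to
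multiplication of two univariate polynomials of degree less than $\dim E$. By
evaluation and interpolation, the form $\tau(abc)$ has rank at most $2\dim E$.
Extending the scalars in a shortest decomposition of a form $T$ now gives
\begin{equation}\label{eq:interpolation}
\Rk_F(E\otimes T)\le2\dim E\cdot\Rk_F(T)\,.
\end{equation}

By Lemma~\ref{lem:base}, every cube form of type $(m,1,1)$ has rank at most
twice its volume. By \eqref{eq:interpolation}, each application of
Theorem~\ref{thm:reduction} multiplies the bound on rank per unit volume by at
most $8$. Every local form of depth $d$ therefore has rank at most
$2\cdot8^dv_d$. One more use of \eqref{eq:interpolation} shows that a part of
depth $d$ in Proposition~\ref{prop:partition} has rank at most $4\cdot8^d2^p$.
Summing over the parts and over the terms of \eqref{eq:unrolled} gives
\[
\Rk_F(\phi_n)=O(sg^28^sN)=O(s\,2^{5s}N)\,.
\]
Formula \eqref{eq:full} adds $3N-2$ products.
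\end{proof}

\subsection{Auxiliary storage}

\begin{proposition}[Linear storage]\label{prop:storage}
The bounds of Theorem~\ref{thm:counts} can be attained with $O(N)$ auxiliary
coefficients of $R$.
\end{proposition}

\begin{proof}
The lists $\W X$, $\W Y$, and $\mathcal G$ occupy $O(N)$ coefficients. Evaluate
the local forms one at a time. Each has volume at most $\sqrt N$, so its program
has at most $2^{O(s)}n\sqrt N=O(N)$ operations. All its intermediate values can
therefore be stored, and the space is reused for the next form.

For the transforms, write
$H_m=H_{\lceil m/2\rceil}\otimes H_{\lfloor m/2\rfloor}$. Regard the array as a
matrix, and transform its rows and then its columns one at a time. This uses at
most $2\hh_R(n)2^m$ operations, and each of the smaller programs has
$O(n\sqrt N)=O(N)$ operations. Descent from $S'$ changes the storage by a
constant factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
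Use the algorithm of Theorem~\ref{thm:counts}, evaluated as in
Proposition~\ref{prop:storage}. It is correct by Proposition~\ref{prop:correct},
and it satisfies (iii). Since $s=O(\sqrt{\log\log N})$, it satisfies (ii).

For (i), note that $s\,2^{9s}=n^{o(1)}$. Theorem~\ref{thm:wht} and
\eqref{eq:k-by-h} bound both $\hh_R(n)$ and $\kk_R(n)$ by $n^{1/2+o(1)}$, so
\eqref{eq:counts} is at most $Nn^{1/2+o(1)}$. If $R$ is a $\Q$-algebra, then
$\hh_R(n)=O(\sqrt n)$, and $\kk_R(n)=O(n^{1/4})$ by
Proposition~\ref{prop:adjacency}. In that case \eqref{eq:counts} is
$O(N\sqrt n)$.
\end{proof}

\subsection{A lower bound}

The following result is quoted from \cite[Theorem~1.1]{Ope26b}; see also
\cite[Section~14.3]{Ye26} and \cite[Section~1.1]{Tom26}.

\begin{theorem}[Known transform lower bound]\label{thm:wht-lower}
Over a field of characteristic different from $2$, every linear program for
$H_m$ has $\Omega(2^m\sqrt m)$ operations.
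\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
The upper bound in (i) is Proposition~\ref{prop:rank}. The lower bound holds
because products span $A_n$.

For (ii), extend scalars to $\overline F$, and let $a,b,c\in E_{n-2}$. Choose
$X,Y,Z\in V_n$ with
\[
X^{(n-2)}=a\,,\qquad Y^{(n-1)}=b\,,\qquad Z^{(n-1)}=t_{n-1}c\,,
\]
and with all other components zero. The only surviving term in
\eqref{eq:unrolled} is the term $i=n-1$ of $\Phi_{n-1}(X,Y,Z)$, so
\[
\phi_n(X,Y,Z)=-\mu_1\mu_2\,\tau(abc)\,.
\]
The monomial coefficients of $ab$ are therefore fixed nonzero multiples of
coordinates of $XY$. After the $t_i$ are rescaled to have square $1$, the
product $ab$ is convolution on $(\Z/2\Z)^{n-2}$.

Now use Bluestein's chirp substitution \cite{Blu70}. Choose
$\iota\in\overline F$ with $\iota^2=-1$, and fix $b$ to have coefficients
$\iota^{-|u|}$. The matrix of $a\mapsto ab$ has entries
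\[
\iota^{-|u\oplus v|}=\iota^{-|u|}(-1)^{u\cdot v}\iota^{-|v|}\,,
\]
so it is $H_{n-2}$ up to diagonal scalings. This gives a program for $H_{n-2}$
with $C+O(N)$ operations. Replace each intermediate polynomial by its
homogeneous part of degree one. For a product, this part is a fixed linear
combination of the degree-one parts of the factors. The result is a linear
program with at most three times as many operations, and
Theorem~\ref{thm:wht-lower} applies.
\end{proof}

\section{Outlook and future work}
\label{sec:outlook}

Over fields of characteristic different from $2$, the rank is now known up to a
factor $2^{O(\sqrt{\log\log N})}$. Whether it is $O(N)$ remains open. Over
finite fields of odd characteristic, a factor $(\log N)^{o(1)}$ still separates
the two bounds on the number of operations. Over a field such as $\Q$, the
square-root hypothesis has been removed for the rank but not for the operation
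count. Nothing is proved here in characteristic $2$.

The algorithm is of asymptotic interest only. Its batches are very large, and no
advantage over the implementation in \cite{Lem26a} is claimed at any practical
dimension. Numerical stability and the time needed to generate the programs have
not been studied.

\section{Statements and disclosures}
\label{sec:disclosures}

Apart from standard facts, the results quoted without proof are
Lemma~\ref{lem:lemley} and Theorems~\ref{thm:wht}, \ref{thm:wht-lower},
and~\ref{thm:batch}. The rank bounds use only Lemma~\ref{lem:lemley}. The
preprints \cite{Alm26,Ope26b,Ope26c} are cited through the accounts in
\cite{Ye26,Tom26}. Theorem~\ref{thm:wht-lower} rests on the companion preprint
\cite{Ope26c}, whose relevant theorem is carried as an explicit hypothesis in
\cite{Tom26}. It is used here only for the last sentence of
Theorem~\ref{thm:fields}(ii). No proof relies on machine computation.

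\appendix

\section{The rational base case}
\label{sec:base}

This appendix bounds the cost of the fixed matrix $K_m$ in \eqref{eq:base}. The
bound is an auxiliary consequence of the following lemma of Alman
\cite[Lemma~5.3]{Alm26}, stated in the layered form of
\cite[Lemma~15.2(a)]{Ye26}. The deduction uses the commutator method of Ben-Or
and Cleve \cite{BC92}.

\begin{theorem}[Sparse matrices on a batch]\label{thm:batch}
There is an absolute constant $C$ with the following property. Let $A$ be a
rational matrix of order $D$ with at most $t$ nonzero entries in each row and
each column. Then there are an integer $J\ge1$ with
$\log J\le t^{O(1)}+O(t\log(2D))$ and a factorization
\[
I_J\otimes A=P_T\cdots P_1
\]
into rational matrices, not necessarily square, such that $T\le C(\log(2t))^C$
and the factors have at most $C(\log(2t))^CJD$ nonzero entries in total.
\end{theorem}

\begin{proposition}[Cube adjacency]\label{prop:adjacency}
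For every $\varepsilon>0$, $\kk_\Q(n)=O_\varepsilon(n^\varepsilon)$.
\end{proposition}

\begin{proof}
It suffices to bound the cost of $K_n$ for large $n$. Put $\ell:=\log n$. Say
that $(b,B)$ has \emph{rate} $c\ge1$ if $K_b\otimes I_{2^B}$ has a rational
linear program with at most $c$ operations per coordinate. This property is
preserved when $B$ increases.

\emph{Weights.} For $w\in\Q^b$, let $f$ and $f_0$ be the diagonal matrices with
entries $\sum_lw_lu_l$ and $|u|$. At position $(u,u\oplus e_l)$, the commutator
$[K_b,f]$ has entry $(-1)^{u_l}w_l$, and $[[K_b,f],f_0]$ has entry $w_l$. Their
average, denoted by $K_b^+(w)$, has entry $w_l$ there if $u_l=0$, and all its
other entries vanish. If $(b,B)$ has rate $c$, then each of these matrices,
tensored with $I_{2^B}$, costs $O(c)$ operations per coordinate.

\emph{The recursive claim.} There is an absolute integer $C_1\ge1$ such that,
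for $2\le t\le n$ and $1\le b\le n$,
\begin{equation}\label{eq:rate}
(b,B)\text{ has rate }c
\quad\Longrightarrow\quad
(tb,\;B+bt^{C_1})\text{ has rate }c\,\ell^{C_1}\,.
\end{equation}

To prove this, order the vertices of the $t$-cube by parity and then by their
first $t-1$ digits. Then
\[
K_t=\begin{pmatrix}0&A\\A&0\end{pmatrix}\,,\qquad A:=I+K_{t-1}\,.
\]
The matrix $A$ has order $D:=2^{t-1}$ and $t$ nonzero entries in each row and
column. Take the factorization of Theorem~\ref{thm:batch}, and let $q$ be the
least power of two not smaller than its number of nonzero entries. Since $P_1$
has no zero column,
\[
JD\le q\le\ell^{O(1)}JD\,,\qquad\log q\le t^{O(1)}\,,\qquad T\le\ell^{O(1)}\,.
\]
After deleting unused intermediate coordinates and padding with zeros, all the
$P_i$ have order $q$, and their product is $(I_J\otimes A)\oplus0$.

For a matrix $G$ of order $4q$, put
\[
\Sigma(G):=\Bigl(\sum_{l=1}^bG^{(l)}\Bigr)\otimes I_{2^B}\,,
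\]
where $G^{(l)}$ acts on the $l$th factor of $(\Q^{4q})^{\otimes b}$. The map
$\Sigma$ is linear and preserves commutators. Conjugating $G$ by a permutation
matrix does not change the cost of $\Sigma(G)$. Let $e_{ij}$ be the matrix units
of order $4$. For $P$ of order $q$, let $\nu(P)$ be one more than the least
number of operations per coordinate for $\Sigma(e_{12}\otimes P)$. Since
$[e_{13}\otimes P,\,e_{32}\otimes Q]=e_{12}\otimes PQ$,
\[
\nu(P+Q)\le\nu(P)+\nu(Q)\,,\qquad\nu(PQ)\le2\nu(P)+2\nu(Q)\,.
\]
Balanced bracketing therefore gives
\begin{equation}\label{eq:products}
\nu(Q_1\cdots Q_k)\le4k^2\max_i\nu(Q_i)\,.
\end{equation}
Three classes of matrices are now treated in turn.

\begin{enumerate}
\item Suppose that $P$ has at most one nonzero entry in each row and column.
Then $e_{12}\otimes P$ is conjugate by a permutation to a direct sum of blocks
$\left(\begin{smallmatrix}0&*\\0&0\end{smallmatrix}\right)$. Hence
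$\Sigma(e_{12}\otimes P)$ is, up to a permutation, a direct sum of matrices
$K_b^+(w)\otimes I_{2^B}$, and $\nu(P)=O(c)$.

\item Suppose that $P$ has at most $q/b$ nonzero entries. Then
$\Sigma(e_{12}\otimes P)$ has no more nonzero entries than rows, so
$\nu(P)=O(1)$.

\item Suppose that $P$ has at most $q$ nonzero entries. Listing them gives
$P=\widetilde Q^{\mathsf T}\Delta Q$, where $\Delta$ is diagonal and
$Q,\widetilde Q$ are zero--one matrices of order $q$ with at most one $1$ in
each row. Within each column of $Q$, pair off as many of the entries $1$ as
possible. Then
\[
Q=Q'+(I+\Pi)Q''\,,
\]
where $Q'$ holds the unpaired entries, $Q''$ holds one entry from each pair, and
$\Pi$ sends the row of that entry to the row of its partner. The matrices $Q'$,
$I$, and $\Pi$ are in class (1), and $Q''$ has at most half as many nonzero
entries as $Q$. Repeat the construction on $Q''$. After $\lceil\log b\rceil$
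rounds, the remainder is in class (2). Thus $Q$ is a sum of $O(\ell)$ products
of $O(\ell)$ factors, each with $\nu=O(c)$. Classes (1) and (2) are closed under
transposition, so the same holds for $\widetilde Q^{\mathsf T}$. By
\eqref{eq:products}, $\nu(P)\le c\,\ell^{O(1)}$.
\end{enumerate}

Each $P_i$ is in class (3). Setting some columns of $P_1$ to zero if necessary,
\eqref{eq:products} gives
\[
\nu\bigl((I_{J'}\otimes A)\oplus0\bigr)\le c\,\ell^{O(1)}
\qquad(1\le J'\le J)\,.
\]
Now let $G:=I_{4q/2^t}\otimes K_t$. Group its copies of $K_t$ into batches of at
most $J$, and separate the two off-diagonal blocks. This writes $G$ as a sum of
$2\lceil2q/(JD)\rceil\le\ell^{O(1)}$ matrices, each conjugate by a permutation
to some $e_{12}\otimes((I_{J'}\otimes A)\oplus0)$. Hence $\Sigma(G)$ costs at
most $c\,\ell^{O(1)}$ operations per coordinate. Up to a permutation,
$\Sigma(G)$ is $K_{tb}\otimes I_{2^{B'}}$ with $B'=B+b\log(4q/2^t)$. This proves
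\eqref{eq:rate}.

\emph{Iteration.} Fix $k\ge1$, and put
$t:=\lfloor(n/(k+1))^{1/(k+C_1)}\rfloor$, which is at least $2$ for large $n$.
The pair $(1,0)$ has rate $1$. After $k$ applications of \eqref{eq:rate}, the
pair $(t^k,kt^{k+C_1})$ has rate $\ell^{kC_1}$. Since $t^k+kt^{k+C_1}\le n$, so
does $(t^k,n-t^k)$. Using weights $0$ and $1$, the part of $K_n$ belonging to
any set of at most $t^k$ directions therefore costs $O(\ell^{kC_1})$ operations
per coordinate. Adding $\lceil n/t^k\rceil$ such parts computes $K_n$ with
\[
O_k\bigl(n^{C_1/(k+C_1)}(\log n)^{kC_1}\bigr)
\]
operations per coordinate. It remains to choose $k$ with
$C_1/(k+C_1)<\varepsilon$.
\end{proof}

\end{document}
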